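# Lower Bounds for Directed APSP and Target-(min,max)-Product in Symmetric Boolean Matrix Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Seidel's recursion computes all distances in an unweighted undirected graph with $O(\log n)$ Boolean matrix products. Barr, Kopelowitz, Porat and Roditty run this recursion on directed graphs, using an oracle for the *restricted target-(min,max)-product*. They implement the oracle with $n^{1-t}$ Boolean products, together with scans of lists of length $n^t$.

We prove unconditional lower bounds for both problems in a model that contains these algorithms. A *symmetric Boolean matrix program* may use arbitrary entrywise operations, row statistics and Boolean products. It has neither vertex names nor integer matrix products.

In this model, computing even the parities of the distances in an unweighted acyclic digraph takes $\Omega(n^{0.239})$ products for infinitely many $n$. On our examples the bound is linear in the largest distance, so breadth-first search is optimal up to a constant factor. For the oracle problem and $1/2\le t<1$, the $n^{1-t}$ products cannot be reduced to $o(n^{0.63(1-t)})$ in the model, even if the scans are free.

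## 1 Introduction

In the *all-pairs shortest paths* (APSP) problem we are given an $n$-vertex graph and must find the distance $d(u,v)$ for every pair of vertices. Let $\omega\le 9/4$ [Ope26] be the exponent of matrix multiplication. For unweighted graphs, the known algorithms depend strongly on whether the edges are directed.

**Undirected graphs.** Seidel's algorithm [Sei95] takes $\tilde O(n^\omega)$ time. It squares the graph, recursively finds $\lceil d(u,v)/2\rceil$, and then determines the parity of $d(u,v)$. Seidel uses an integer product for the last step, but three Boolean products also suffice (see [GM97] and Section 2).

**Directed graphs and target-(min,max)-product.** The known directed algorithms [AGM97, Zwi02, AV26] are polynomially slower. Building on [AGM97], Barr, Kopelowitz, Porat and Roditty [BKPR19] showed that the only expensive part of the recursion is the parity step, even for weights in $\{-1,0,1\}$. They reduce that step to the following problem.

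**Definition 1.1 (Restricted target-(min,max)-product [BKPR19]).** We are given real $n\times n$ matrices $A,T$ and a matrix $B\in\{-\infty,\infty\}^{n\times n}$, with the promise that
$$T[u,v]\le \min_z\max(A[u,z],B[z,v])\qquad\text{for all }u,v.$$
The task is to report the pairs $(u,v)$ for which equality holds.

For each $t\in[0,1]$ they solve this problem with one $n^{2-t}\times n\times n$ Boolean product and a scan of at most $n^t$ candidates per entry. The promise is needed for the correctness of their algorithm, but plays no part in its running time. It is a strong promise: every row of $A$ and $T$ forces a staircase of entries of $B$ to be $\infty$. One may therefore hope to exploit it and solve the problem with a few Boolean products, which would extend Seidel's algorithm to directed graphs.

**Known lower bounds.** Directed unweighted APSP is equivalent to a rectangular (min,+)-product with small entries [CVX21], and Fischer [Fis26] proved $n^{2.5-o(1)}$ lower bounds for the (min,max)-product and related problems under the APSP hypothesis. Alman and Vassilevska Williams [AV26] have since refuted this hypothesis and its directed unweighted version.

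The classical unconditional bounds [Ker70, KKP93] hold in models that exclude fast matrix multiplication. The barriers of Sheffield, Vassilevska Williams and Xi [SVX26] concern reductions that must work for every triangle relation at once. To our knowledge, directed and undirected APSP have not been separated in any model that contains Seidel's recursion.

### 1.1 Our Results and Proof Overview

We give such a separation. Our model extends Tarski's calculus of relations [Tar41] and is close to the matrix query language of [BGVW19], with Boolean products.

**Definition 1.2 (Symmetric Boolean matrix program).** A *program* starts with the $n\times n$ input matrices and the identity matrix. Each instruction creates a new $n\times n$ matrix in one of three ways.

1. It transposes an earlier matrix, or combines earlier matrices entry by entry with an arbitrary function.
2. It sets $M'[u,v]=f(M[u,v],\text{ the multiset of entries in row }u\text{ of }M)$, for an earlier matrix $M$ and an arbitrary function $f$.
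3. It computes $X_1Y_1\vee\dots\vee X_rY_r$, an OR of any number of Boolean products of earlier Boolean matrices. This is a *product instruction*.

An instruction uses the same function at every position. The choice of the next instruction, and finally of the output matrix, may depend arbitrarily on $n$ and on the multisets of entries of the earlier matrices.

A product instruction is *$\Delta$-light* if in each term either $X_b$ has at most $\Delta$ ones in every row, or $Y_b$ has at most $\Delta$ ones in every column. The *$\Delta$-cost* of a program is the worst-case number of product instructions it executes that are not $\Delta$-light.

Programs need not be monotone or uniform. Light instructions model scans and are free. Our first result limits the reduction of [BKPR19]. Logarithms are to base 2.

**Theorem 1.3.** *Fix $0\le t<1$ and $0<\gamma<\min\{1/\log 18,\ (1-t)/\log 6\}$. For infinitely many $n$ there is a number $D=\Theta(n^\gamma)$ with the following property. Suppose that a symmetric Boolean matrix program computes the parities of the finite distances in all unweighted $n$-vertex acyclic digraphs whose finite distances are at most $D$. Then its $n^t$-cost is at least $(D-2)/8$.*

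For example, one may take $(t,\gamma)=(0.38,0.239)$ or $(1/2,0.193)$. Breadth-first search uses $D-1$ products, so the bound is tight in $D$ up to a constant factor. Undirected graphs need only $O(\log D)$ products. In particular, within the model, the oracle of [BKPR19] cannot be replaced by $n^{o(1)}$ Boolean products, however the recursion is reorganized.

**A lower bound for the restricted product.** The algorithm of [BKPR19] for Definition 1.1 is a program of $n^t$-cost at most $n^{1-t}$. Our second result limits what the promise can save.

**Theorem 1.4.** *Fix $0\le t<1$ and $0<\gamma<\min\{1/2,\ 1-t\}/\log 3$. For infinitely many $n$ there is a number $L=\Theta(n^\gamma)$ with the following property. Suppose that a symmetric Boolean matrix program solves the restricted target-(min,max)-product on all $n\times n$ inputs in which $A$ and $T$ have entries in $\{0,\dots,L\}$. Then its $n^t$-cost is at least $(L-1)/8$.*

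This bound is tight in $L$ up to a constant factor, since one product per value suffices. For $t\ge1/2$ it gives $\Omega(n^{0.63(1-t)})$ products. At $t=1/2$ their outputs contain $\Omega(n^{2.315})$ entries, which is polynomially more than $n^\omega$.

These are not lower bounds for the word RAM. The model excludes integer matrix products and the sampling of vertices. It therefore does not contain Zwick's algorithm [Zwi02] or the recent algebraic algorithms of [AV26, Uzn26].

**Overview and closest work.** We build a reference input and $L-1$ slightly changed inputs. In the reference input, a pair $(x,y_\ell)$ has witnesses of every value $\ell,\ell+1,\dots,L-1$. The $\ell$-th change deletes its witnesses of value $\ell$. A Boolean product can notice this only if it selects the value $\ell$ and no larger value. Hence each product notices only a constant number of changes.

Uezato and Nakamura [UN26] use a counting argument of this form to prove an exponential succinctness gap between three-variable logic and the calculus of relations. Our main task is to realize it for distances, and under the promise, with polynomially many vertices. We need a graph that contains a long staircase although all its edges look alike, so that the program cannot single out the edges that matter.

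We obtain this graph from a quadratic map over $\mathbb F_3$. It is modeled on the familiar fact that the leading coefficient of a nonzero square in $\mathbb F_3[[X]]$ is 1. We also use the extension property of random structures [Fag76], and the standard replacement of weights by paths, as in [CVX21].

## 2 Preliminaries

We first check that the algorithms mentioned above are programs.

**Breadth-first search.** Let $G$ be the adjacency matrix with ones added on the diagonal. If all finite distances are at most $D$, they are an entrywise function of the identity and $G,G^2,\dots,G^D$.

**Seidel's recursion.** One product squares the graph, and a recursive call gives $d'(u,v)=\lceil d(u,v)/2\rceil$. A finite distance $d(u,v)$ is odd exactly when some in-neighbor $z$ of $v$ has $d'(u,z)=d'(u,v)-1$. In an unweighted digraph, this test is the oracle call of [BKPR19]. In an undirected graph, every neighbor $z$ has $|d'(u,z)-d'(u,v)|\le1$. The test can then be done modulo 3, with one Boolean product per residue. There are $O(\log D)$ levels.

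**The algorithm for the restricted product.** Call a value *heavy* in a row of $A$ if it occurs there more than $n^t$ times, and *light* otherwise. Apply an instruction of the second kind to the matrix of pairs $(A[u,v],T[u,v])$. It tells each position the rank of each of its two values among the heavy, or among the light, values occurring in row $u$ of $A$.

For each $r\le n^{1-t}$, mark the occurrences of the $r$-th heavy value in every row, and multiply by the indicator matrix of the entries $-\infty$ of $B$. Do the same for the light values, whose products are $n^t$-light. Each position then reads its answer from the product that belongs to its target, and answers 0 if there is none.

**Making a map surjective.** We need the following lemma. It is a variant of the theorem of Alon et al. [ADM+99] that a random linear map sends a sufficiently large set onto its whole range. The proof is in Appendix A.

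**Lemma 2.1.** *Let $N,r,g$ be nonnegative integers with $2^g\ge4(N+r)$. Let $P\subseteq\mathbb F_3^N$ have at least $3^{r+g+1}$ elements, and let $F:P\to\mathbb F_3^r$ be any function. Then there is a linear map $\Lambda:\mathbb F_3^N\to\mathbb F_3^r$ such that $F+\Lambda$ maps $P$ onto $\mathbb F_3^r$.*

## 3 Constructing the Hard Inputs

Fix $h\ge1$, and let $L=2^h$ and $N=h+\lceil\log h\rceil+6$. For $0\le a<L$, let $c_a\in\{0,1\}^h\subseteq\mathbb F_3^h$ be the binary expansion of $a$, with the most significant digit first.

### 3.1 A Quadratic Map That Defines an Order

**Lemma 3.1.** *There is a map $Q:\mathbb F_3^N\to\mathbb F_3^h$, all of whose coordinates are quadratic forms, such that $c_a-c_\ell$ is in the image of $Q$ if and only if $a\ge\ell$.*

*Proof.* The first nonzero coordinate of $c_a-c_\ell$ is $1$ if $a>\ell$ and $-1$ if $a<\ell$. So it suffices to make the image of $Q$ consist of zero and all vectors whose first nonzero coordinate is 1.

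Let $e_1,\dots,e_h$ be the standard basis and let $Z_v=\operatorname{span}(e_{v+1},\dots,e_h)$. For linear maps $\Lambda_v:\mathbb F_3^N\to Z_v$, put
$$Q(m)=\sum_{v=1}^h m_v\,(m_ve_v+\Lambda_vm).$$
If $m_1=\dots=m_h=0$ then $Q(m)=0$. Otherwise, let $v$ be the first index with $m_v\ne0$. The first nonzero coordinate of $Q(m)$ is then coordinate $v$, and it equals $m_v^2=1$.

To obtain all such vectors, choose $\Lambda_h,\dots,\Lambda_1$ in this order. On the set $P_v=\{m: m_1=\dots=m_{v-1}=0,\ m_v=1\}$ we have
$$Q(m)=e_v+\Lambda_vm+F_v(m),$$
where $F_v$ takes values in $Z_v$ and involves only maps that were already chosen. Let $r=h-v$ and $g=\lceil\log h\rceil+5$. Then $|P_v|=3^{r+g+1}$ and $4(N+r)\le32h\le2^g$. By Lemma 2.1, some choice of $\Lambda_v$ gives $Q(P_v)=e_v+Z_v$. ∎

### 3.2 The Base Graph

Let $\langle\cdot,\cdot\rangle$ be the symmetric bilinear map into $\mathbb F_3^h$ with $\langle m,m\rangle=Q(m)$. Let $I,K,J$ be disjoint copies of $\mathbb F_3^N\times\mathbb F_3^h$. We call the members of $\mathcal P=I\cup K\cup J$ *points*. For $i=(\lambda,\eta)\in I$, $k=(m,\zeta)\in K$ and $j=(m',\zeta')\in J$, define
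$$(i,k)\in O_a\iff \zeta-2\langle\lambda,m\rangle-\eta=c_a,$$
$$(k,j)\in E\iff\zeta-\zeta'=Q(m-m').$$
Let $\Gamma$ be the group of permutations of $\mathcal P$ that preserve each of $I,K,J,E,O_0,\dots,O_{L-1}$. Write $\operatorname{orb}(p,q)$ for the $\Gamma$-orbit of the ordered pair $(p,q)$.

**Lemma 3.2.** *Each of $E,O_0,\dots,O_{L-1}$ is a single orbit.*

*Proof.* For $\mu,\nu\in\mathbb F_3^N$ and $\rho\in\mathbb F_3^h$, consider the following permutations.

| | image of $i$ | image of $k$ | image of $j$ |
|---|---|---|---|
| translation | $(\lambda,\ \eta+\rho-2\langle\lambda,\mu\rangle)$ | $(m+\mu,\ \zeta+\rho)$ | $(m'+\mu,\ \zeta'+\rho)$ |
| shear | $(\lambda+\nu,\ \eta)$ | $(m,\ \zeta+2\langle\nu,m\rangle)$ | $(m'-\nu,\ \zeta'+2\langle\nu,m'\rangle-Q(\nu))$ |

Both preserve $\zeta-2\langle\lambda,m\rangle-\eta$. A translation preserves both sides of the equation defining $E$, and a shear adds $2\langle\nu,m-m'\rangle+Q(\nu)$ to both sides. So both are in $\Gamma$.

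Given $(i,k)\in O_a$, shear by $\nu=-\lambda$ and then translate $k$ to $(0,0)$. The result is $((0,-c_a),(0,0))$. Given $(k,j)\in E$, shear by $\nu=m'-m$ and then translate $k$ to $(0,0)$. The result is $((0,0),(0,0))$. ∎

Let $i_0=(0,0)\in I$ and $j_\ell=(0,c_\ell)\in J$. The $E$-neighbors of $j_\ell$ are the $3^N$ points $(m,c_\ell+Q(m))$. The $O_a$-neighbors of $i_0$ are the $3^N$ points $(m,c_a)$. Lemma 3.1 therefore gives the staircase.

**Observation 3.3.** *There is a point $k$ with $(i_0,k)\in O_a$ and $(k,j_\ell)\in E$ if and only if $a\ge\ell$.*

Let $K_\ell$ be the set of points $k$ with $(i_0,k)\in O_\ell$ and $(k,j_\ell)\in E$.

### 3.3 Signings

For a parameter $s$, the set of *elements* is $U=\mathcal P\times\{1,\dots,s\}\times\{\pm1\}$. An element $u=(p,r,\varepsilon)$ lies *above* the point $\bar u=p$. Its *opposite* is $-u=(p,r,-\varepsilon)$.

A *signing* is a symmetric function $\sigma:U\times U\to\{\pm1,\pm2\}$ such that
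$$\sigma(-u,v)=-\sigma(u,v),\qquad \sigma(u,u)=2,\qquad \sigma(u,v)\in\{\pm1\}\ \text{ for }v\ne\pm u.$$
It is *generic* if it meets every demand of the following form. We are given a point $p$, at most four elements $u_b$ of which no two are equal or opposite, and signs $\alpha_b\in\{\pm1\}$. Some element $z$ above $p$ must satisfy $\sigma(u_b,z)=\alpha_b$ for all $b$.

**Lemma 3.4.** *There is an absolute constant $C$ such that a generic signing exists whenever $s\ge Ch$.*

*Proof.* Choose independent uniform signs for the unordered pairs of distinct elements with last coordinate $+1$. These determine a signing. For each demand there are at least $s-4$ candidates $z=(p,r,+1)$ different from all $\pm u_b$. They succeed independently, each with probability at least $1/16$. There are $O(s^4|\mathcal P|^5)$ demands and $\log|\mathcal P|=O(h)$, so a union bound applies. ∎

Fix $s\ge Ch$ and a generic signing $\xi$. Let $x=(i_0,1,+1)$ and $y_\ell=(j_\ell,1,+1)$. For $0\le\ell\le L-2$, define the signing $\xi_\ell$ by
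$$\xi_\ell(z,y_\ell)=-\xi(x,z)\qquad\text{for all }z\text{ above }K_\ell.$$
This determines the signs between $\pm y_\ell$ and the elements above $K_\ell$. All other signs are those of $\xi$.

Under a signing $\sigma$, the *type* of $(u,v)$ is $(\operatorname{orb}(\bar u,\bar v),\sigma(u,v))$. A *wedge* of $(u,v)$ is a pair consisting of the type of $(u,z)$ and the type of $(z,v)$, for some $z\in U$. For $\alpha,\beta\in\{\pm1\}$ write
$$w(a,\alpha,\beta)=((O_a,\alpha),(E,\beta)).$$

**Lemma 3.5.** *For each type $\theta$ there is a set $W(\theta)$ with the following properties.*

1. *Under $\xi$, every pair of type $\theta$ has wedge set $W(\theta)$.*
2. *The same holds under $\xi_\ell$, except for the eight pairs $(\pm x,\pm y_\ell)$ and $(\pm y_\ell,\pm x)$.*
3. *Under $\xi_\ell$, the wedge set of a pair $(\pm x,\pm y_\ell)$ of type $\theta$ is a subset of $W(\theta)$. Every missing wedge has the form $w(\ell,\alpha,\beta)$. Every $w(a,\alpha,\beta)$ with $a>\ell$ is present.*

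*Proof.* Let $(u,v)$ have type $\theta$. The wedges through $z\in\{\pm u,\pm v\}$ are determined by $\theta$, under any signing. Let $W(\theta)$ consist of these wedges and of all
$$((\operatorname{orb}(\bar u,p),\alpha),(\operatorname{orb}(p,\bar v),\beta)),\qquad p\in\mathcal P,\quad\alpha,\beta\in\{\pm1\},\tag{1}$$
where we require $\beta=\alpha$ if $v=u$, and $\beta=-\alpha$ if $v=-u$. This set depends only on $\theta$, because a permutation in $\Gamma$ that moves $(\bar u,\bar v)$ can also be applied to $p$. Under any signing, all wedges of $(u,v)$ lie in $W(\theta)$. Under $\xi$, genericity realizes every wedge (1). This proves part 1.

For part 2, at least one of $x,y_\ell$ lies outside $\{\pm u,\pm v\}$. When we use genericity to find an element $z$ realizing (1), we may therefore also demand that $\xi(z,y_\ell)=-\xi(x,z)\in\{\pm1\}$. All signs involving this $z$ are the same under $\xi$ and $\xi_\ell$.

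For part 3, an element $z$ that realizes (1) under $\xi$ keeps its signs unless $p\in K_\ell$. If $p\in K_\ell$, then (1) is $w(\ell,\alpha,\beta)$, by Lemma 3.2. For $a>\ell$, Observation 3.3 gives a point $p\notin K_\ell$ for which (1) is $w(a,\alpha,\beta)$. ∎

## 4 The Lower Bounds

Fix $R\in\{1,L\}$. Our matrices are indexed by *vertices* $(u,e)$, where $u$ is an element and $e$ is a *height*. Elements above $K$ have heights $0,\dots,R-1$. The other elements have only height 0, and we identify them with their vertices.

The *type* of $((u,e),(v,e'))$ is $(\operatorname{orb}(\bar u,\bar v),\sigma(u,v),e,e')$. A *table* is a function on types. Under each signing, a table defines a matrix.

**Lemma 4.1.** *The multiset of types in the row of $(u,e)$ depends only on $e$ and the orbit of $\bar u$. In particular, it does not depend on the signing.*

*Proof.* Opposite elements have opposite signs with $u$. So above every point $p\ne\bar u$, each of the signs $\pm1$ occurs exactly $s$ times. Above $\bar u$, each of $\pm1$ occurs $s-1$ times and each of $\pm2$ occurs once. The number of points $p$ with a given $\operatorname{orb}(\bar u,p)$ depends only on the orbit of $\bar u$. Finally, $\operatorname{orb}(\bar u,p)$ determines the heights available above $p$. ∎

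**Lemma 4.2.** *Fix a table for each input matrix, and let $\Delta<s3^N$. Suppose that, on the input defined by $\xi$, a program executes fewer than $(L-1)/8$ product instructions that are not $\Delta$-light. Then for some $\ell\in\{0,\dots,L-2\}$ it gives the same output at $(x,y_\ell)$ on the inputs defined by $\xi$ and by $\xi_\ell$.*

*Proof.* Consider the run on $\xi$. By induction, every matrix in this run is defined by a table. This is clear for the inputs, the identity and instructions of the first kind. For the second kind it follows from Lemma 4.1. An entry of a product of two such matrices is determined by the two heights and the wedge set of the two elements. So for product instructions it follows from Lemma 3.5(1).

Say that a product instruction of this run *notices* $\ell$ if the tables of its operands and of its result, read under $\xi_\ell$, violate the equation of the instruction. By Lemma 3.5, the equation can fail only at one of the eight exceptional pairs. There the result table must have the value 1 while the actual OR of products is 0.

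**Each instruction notices at most eight values.** For $\alpha,\beta\in\{\pm1\}$, let $S(\alpha,\beta)$ be the set of all $a$ for which there are a term $X_bY_b$ and a height $e$ such that
$$X_b\text{ is }1\text{ on the type }(O_a,\alpha,0,e)\quad\text{and}\quad Y_b\text{ is }1\text{ on the type }(E,\beta,e,0).\tag{2}$$
These four sets depend only on the instruction.

Suppose that the equation fails at a pair $(\pm x,\pm y_\ell)$. Some missing wedge would have produced a 1, so $\ell\in S(\alpha,\beta)$ for some $\alpha,\beta$. No $a>\ell$ lies in this set, since the wedge $w(a,\alpha,\beta)$ is present and would produce a 1. Hence $\ell=\max S(\alpha,\beta)$, which leaves at most four values of $\ell$. A failure at $(\pm y_\ell,\pm x)$ is a failure of the transposed instruction $\bigvee_bY_b^{\mathsf T}X_b^{\mathsf T}$ at $(\pm x,\pm y_\ell)$. This accounts for at most four more values.

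**Light instructions notice nothing.** Suppose that a term satisfies (2). Then row $x$ of $X_b$ has $s$ ones for each of the $3^N$ $O_a$-neighbors of $i_0$. Likewise, column $y_\ell$ of $Y_b$ has $s$ ones for each of the $3^N$ $E$-neighbors of $j_\ell$. So the instruction is not $\Delta$-light. Transposing an instruction does not affect whether it is light, so this covers both kinds of failure.

**Conclusion.** Some $\ell\in\{0,\dots,L-2\}$ is never noticed. By induction, the run on $\xi_\ell$ executes the same instructions as the run on $\xi$, and its matrices have the same tables. Indeed, by Lemma 4.1, equal tables give equal multisets of entries, so both runs choose the same next instruction. Its result has the same table in both runs. This is immediate for the first kind, follows from Lemma 4.1 for the second kind, and holds for products because $\ell$ is not noticed. Finally, $(x,y_\ell)$ has the same type under $\xi$ and $\xi_\ell$. ∎

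It remains to give input tables for which the correct answers at $(x,y_\ell)$ differ. Let $a^*$ be the least $a$ such that $w(a,1,1)$ is a wedge of $(x,y_\ell)$. Under $\xi_\ell$, no element above $K_\ell$ has sign 1 with both $x$ and $y_\ell$. Together with Observation 3.3 and Lemma 3.5, this gives
$$a^*=\ell\ \text{ under }\xi,\qquad a^*=\ell+1\ \text{ under }\xi_\ell.\tag{3}$$

**Proof of Theorem 1.3.** Take $R=L$. Under a signing $\sigma$, the digraph has the following arcs:

- $u\to(z,a)$, if $(\bar u,\bar z)\in O_a$ and $\sigma(u,z)=1$;
- $(z,e)\to(z,e-1)$, for $z$ above $K$ and $1\le e<L$;
- $(z,0)\to v$, if $(\bar z,\bar v)\in E$ and $\sigma(z,v)=1$.

Whether a pair is an arc depends only on its type. The digraph is acyclic, and its finite distances are at most $D=L+1$. Every path from $x$ to $y_\ell$ enters the chain of one element $z$ at some height $a$, descends to height 0, and leaves the chain. Thus $d(x,y_\ell)=a^*+2$.

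By (3), the parity of this distance differs between $\xi$ and $\xi_\ell$, for every $\ell$. By Lemma 4.2, a correct program has $\Delta$-cost at least $(L-1)/8=(D-2)/8$ for every $\Delta<s3^N$. The number of vertices is $n=(2L+4)s3^{N+h}$. Appendix B chooses $s$ so that $L=\Theta(n^\gamma)$ and $n^t<s3^N$. ∎

**Proof of Theorem 1.4.** Take $R=1$, so that the vertices are the $n=6s3^{N+h}$ elements. Under a signing $\sigma$, define the input as follows.

- $A[u,z]=a$ if $(\bar u,\bar z)\in O_a$ and $\sigma(u,z)=1$. All other entries of $A$ are $L$.
- $B[z,v]=-\infty$ if $(\bar z,\bar v)\in E$ and $\sigma(z,v)=1$. All other entries of $B$ are $\infty$.
- $T[u,v]$ is the least $a$ for which some point $k$ has $(\bar u,k)\in O_a$ and $(k,\bar v)\in E$. It is 0 if there is no such $a$.

All three matrices are defined by tables. Each term $\max(A[u,z],B[z,v])$ is $\infty$, or $L$, or a value $a$ for which $k=\bar z$ qualifies in the definition of $T[u,v]$. So the promise holds under every signing.

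Observation 3.3 gives $T[x,y_\ell]=\ell$, and the (min,max)-product at this position is $a^*$. By (3), the correct output there is 1 under $\xi$ and 0 under $\xi_\ell$. Lemma 4.2 gives $\Delta$-cost at least $(L-1)/8$ for every $\Delta<s3^N$. Appendix B again chooses $s$. ∎

## A Proof of Lemma 2.1

Let $Y=\mathbb F_3^N\times\mathbb F_3^r$, $Z=\{0\}\times\mathbb F_3^r$ and $G=\{(m,F(m)):m\in P\}$. The density of $G$ in $Y$ is at least $3^{g+1-N}$. Starting from $H=\{0\}$, we add at most $N$ vectors to a subspace $H$, keeping $H\cap Z=\{0\}$, until $G+H=Y$.

**One step.** Suppose that $\dim H<N$, and let $X\subseteq Y$ have density $\delta$. The average density of $X\cap(X+w)$ over $w\in Y$ is $\delta^2$. At least two thirds of all vectors lie outside $H+Z$. Hence for some $w\notin H+Z$ this density is at most $\frac32\delta^2$. A *step for $X$* adds such a $w$ to $H$.

The pairwise intersections of $X$, $X+w$ and $X+2w$ have equal sizes. So $X+\mathbb F_3w$ has density at least $3\delta-\frac92\delta^2$.

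**First phase.** While $G+H$ has density $\delta<1/3$, take a step for $G+H$. The new density $\delta'$ satisfies
$$\frac1{\delta'}\le\frac1{3\delta(1-\frac32\delta)}\le\frac1{3\delta}+1.$$
After $b$ steps, the reciprocal of the density is at most $3^{N-g-1-b}+\frac32$. The phase therefore ends within $N-g-1$ steps.

**Second phase.** Take one step for a subset of $G+H$ of density exactly $1/3$. Now $G+H$ has density at least $1/2$.

**Third phase.** Take $g$ steps, each for the current complement $X$ of $G+H$. The new complement lies in $X\cap(X+w)$. So if $\mu$ and $\mu'$ are the densities of the old and new complements, then $\frac32\mu'\le(\frac32\mu)^2$. At the end, the complement has density at most
$$(3/4)^{2^g}\le(3/4)^{4(N+r)}<3^{-(N+r)},$$
and is therefore empty.

**Conclusion.** Extend $H$ to a linear complement of $Z$. Then $H=\{(-m,\Lambda m):m\in\mathbb F_3^N\}$ for a linear map $\Lambda$. Every vector $(0,y)$ lies in $G+H$, so it equals $(m,F(m))+(-m,\Lambda m)$ for some $m\in P$. Thus $y=F(m)+\Lambda m$. ∎

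## B Parameters for Theorems 1.3 and 1.4

In both constructions $n=sn_1$, where $n_1$ depends only on $h$. Since $3^N=O(3^hh^2)$, we have the following bounds.

| | $n_1$ | $n/(s3^N)$ |
|---|---|---|
| Theorem 1.3 | $(2L+4)3^{N+h}=O(L^{\log18}h^2)$ | at most $4L^{\log6}$ |
| Theorem 1.4 | $6\cdot3^{N+h}=O(L^{\log9}h^2)$ | $6L^{\log3}$ |

Take $s=\lceil L^{1/\gamma}/n_1\rceil$. The first condition on $\gamma$ is $1/\gamma>\log18$ in Theorem 1.3 and $1/\gamma>\log9$ in Theorem 1.4. In both cases $s$ grows exponentially with $h$. So for all large $h$ we have $s\ge Ch$ and $n=(1+o(1))L^{1/\gamma}$.

The second condition is $\gamma\log6<1-t$ in Theorem 1.3 and $\gamma\log3<1-t$ in Theorem 1.4. By the last column of the table, it gives $n/(s3^N)=o(n^{1-t})$. Hence $n^t<s3^N$ for all large $h$, as required.
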